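# Simultaneously Near-Optimal Fair Allocation under Diversity Constraints: Tight Bounds for Groups of Unequal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Indivisible items such as flats or course seats are often divided among groups of unequal size under diversity constraints. The fairest division depends on the inequality metric, and a Lorenz dominant allocation need not exist. We determine how close one allocation can come to the optimum of many metrics at once, when all items count equally and inequality is measured over agents.

Under polymatroidal constraints, which include group-wise lower and upper bounds, we show that the greedy Webster allocation $x$ is *halfway Lorenz dominant*: $(x+z)/2$ Lorenz dominates $z$ for every feasible $z$. As a result, $x$ is within a factor $3$ of the optimum for every anonymous, convex, positively homogeneous metric that is unchanged when all deviations change sign. This covers the Gini index and the range, and no rule guarantees a smaller factor for this class. For symmetric norms of the deviations, we treat arbitrary constraints. If any two feasible allocations differ by sign-consistent feasible exchanges of at most $s$ items each, the best possible guarantee is exactly $2s$. In particular, it is $2$ in classical apportionment, and it is a constant under any fixed number of overlapping quota constraints.

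**Keywords:** Resource allocation; Inequality metrics; Lorenz dominance; Apportionment

## 1 Introduction

A housing authority divides flats among ethnic groups [4], and a university divides course seats among departments. In both cases the groups differ in size, the items are indivisible, and diversity constraints limit what each group may receive. Some inequality is unavoidable. The parties concerned also need not agree on how to measure it.

Huang, Ng, Lakshmanan and Xiao [15] seek an allocation framework whose fairness does not depend on the metric or on the supplementary constraints. Their algorithms PRA and APRA greedily maximize a welfare function with inequality-aversion parameters. For divisible items, they show that any positive target allocation maximizes welfare for suitable parameters. For indivisible items, they give absolute bounds on the rounding error and on the Atkinson index. These bounds do not compare the output with the best *indivisible* allocation. This leaves the following question.

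> Is there one indivisible allocation that is nearly optimal for all metrics, and how does the answer depend on the constraints?

Under polymatroidal constraints, one allocation is exactly optimal for all Lorenz-consistent metrics if items are divisible [11, 24] or groups have equal size [10, 23]. With indivisible items and unequal groups this fails, and existing algorithms treat one criterion at a time [20, 25]. To our knowledge, no constant simultaneous guarantee was known in this case, even without constraints.

We give tight answers for two broad classes of metrics. Throughout, items count equally and inequality is measured over agents. Our contributions are as follows.

- Under polymatroidal constraints, moving halfway from any feasible allocation to a Webster allocation weakly improves every Lorenz-consistent metric. The fraction $1/2$ is optimal (Section 3.1).
- Under the same constraints, consider the anonymous, convex, homogeneous metrics that grow by at most a factor $\rho$ when all deviations change sign. The best simultaneous factor is exactly $2+\rho$, and Webster's rule attains it for every $\rho$ (Section 3.2).
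- For $\rho=1$, we find the exact factor of every divisor method. If each group must receive an item, maximizing Nash welfare gives a factor below $3.52$ (Section 3.3).
- For symmetric norms and arbitrary constraints with exchanges of size $s$, the best factor is exactly $2s$. It is attained by a lexicographic rule that ignores errors of up to $2s/(2s+1)$ of an item (Section 4).

Proofs are collected in Appendix A.

## 2 Preliminaries

### 2.1 Notations and Definitions

There are $n$ agents in $K$ disjoint groups of sizes $n_1,\dots,n_K\ge1$, and $m\ge1$ items to be assigned. As in [15], every item has unit utility. An *allocation* is a vector $x\in\mathbb Z_{\ge0}^K$ with $\sum_kx_k=m$. We write $\mathcal B$ for the nonempty set of feasible allocations, $\mathbf e_k$ for a unit vector, $x(S)=\sum_{k\in S}x_k$, and $a_+=\max\{a,0\}$.

The *quota* of group $k$ is $q_k=mn_k/n$, and its *error* is $x_k-q_k$. The *deviation vector* $d(x)\in\mathbb R^n$ has the entry $x_k/q_k-1$ for each agent of group $k$. This is the agent's relative distance from the average share. We use the same notation for fractional $x$. Every deviation vector lies in $H=\{d\in\mathbb R^n:\sum_id_i=0\}$.

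**Table 1: Frequently used notations**

| Notation | Description |
|---|---|
| $n_k,\ q_k$ | size and quota of group $k$ |
| $\mathcal B$ | set of feasible allocations |
| $d(x)$ | relative deviations of the $n$ agents |
| $T_t(d)$ | sum of the $t$ largest entries of $d$ |
| $\lVert d\rVert_{(t)}$ | sum of the $t$ largest absolute values in $d$ |

### 2.2 Lorenz Dominance and Inequality Metrics

For $d,d'\in H$, write $d\preceq d'$ if $T_t(d)\le T_t(d')$ for all $t$. We say that $x$ *Lorenz dominates* $z$ if $d(x)\preceq d(z)$. A metric is *Lorenz-consistent* if it respects this order. The Atkinson, Theil and Gini indices are examples. Note that $T_t(-d)=T_{n-t}(d)$ on $H$.

**Definition 1 (Metrics).** A *dispersion metric* is a function $I:H\to\mathbb R_{\ge0}$ that is convex, invariant under permutations, and satisfies $I(cd)=cI(d)$ for $c\ge0$. For $\rho\ge1$, it has *skew at most $\rho$* if $I(-d)\le\rho I(d)$ for all $d$. It is *balanced* if this holds with $\rho=1$.

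A *norm metric* is the restriction to $H$ of a norm on $\mathbb R^n$ that is invariant under permutations and under sign changes of individual coordinates.

Norm metrics are balanced. They include the coefficient of variation, the Hoover index, the maximum relative deviation, and all $\ell_p$ and top-$t$ norms. The Gini index $\frac1{2n^2}\sum_{i,j}|d_i-d_j|$ and the range $\max_id_i-\min_id_i$ are also balanced. The Atkinson index is not homogeneous in $d$, and we return to it in Section 3.3.

We use two classical facts [17].

- **(F1)** For $d,d'\in H$, the following are equivalent: $d\preceq d'$; $\sum_i(d_i-c)_+\le\sum_i(d'_i-c)_+$ for all real $c$; $d$ is a convex combination of permutations of $d'$. In particular, dispersion metrics are Lorenz-consistent.
- **(F2)** If $\sum_i(|d_i|-\tau)_+\le\sum_i(|d_i'|-\tau)_+$ for all $\tau\ge0$, then $I(d)\le I(d')$ for every norm metric $I$.

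### 2.3 Problem Definition

**Definition 2 (Universal allocation).** An allocation $x\in\mathcal B$ is *$C$-universal* for a class of metrics if $I(d(x))\le C\cdot I(d(z))$ for every metric $I$ in the class and every $z\in\mathcal B$.

We seek the least $C$ that can always be achieved. There is no additive error, so the guarantee remains informative when the optimum is tiny.

**Definition 3 (Polymatroidal constraints).** The set $\mathcal B$ is *polymatroidal*, or M-convex, if for all $x,z\in\mathcal B$ and every $i$ with $x_i>z_i$, there is a $j$ with $x_j<z_j$ and $x-\mathbf e_i+\mathbf e_j\in\mathcal B$.

These are the sets of integer points of integral base polytopes. They are preserved by coordinate bounds, by sums, and by induction through flow networks [18]. Examples are:

- the allocations of one item partition under the diversity constraints $\lambda_1q_k\le x_k\le\lambda_2q_k$ and the box constraints of [15];
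- the group totals over several such partitions, also when each agent accepts only some partitions and receives at most one item;
- the utility vectors of utilitarian-optimal allocations under matroid rank valuations.

Constraints on overlapping attributes are generally not polymatroidal. We measure them as follows.

**Definition 4 (Exchangeability).** For an integer $s\ge1$, the set $\mathcal B$ is *$s$-exchangeable* if for all $x,z\in\mathcal B$ we can write $z-x=u^1+\dots+u^p$ with

$$x+u^\ell\in\mathcal B,\qquad \|u^\ell\|_1\le2s,\qquad \sum_\ell|u^\ell_k|=|z_k-x_k|\quad\text{for all }k.$$

We call the vectors $u^\ell$ *moves*. Each move reassigns at most $s$ items, and no two moves change a coordinate in opposite directions. Every $\mathcal B$ is $s$-exchangeable for some $s\le m$, and $s$ is often much smaller.

**Lemma 1.**

1. A polymatroidal set is $1$-exchangeable.
2. Let the groups be the cells of a $K_1\times K_2$ table, with lower and upper bounds on cells, rows and columns. Then $\mathcal B$ is $\min\{K_1,K_2\}$-exchangeable.
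3. Let $\mathcal B$ be given by lower and upper bounds on single groups and on $r$ arbitrary unions of groups. Then $\mathcal B$ is $s$-exchangeable with $2s\le(2r+3)^{r+1}$.

## 3 Framework with Optimal Guarantees

### 3.1 Halfway Lorenz Dominance under Diversity Constraints

We use the divisor methods of apportionment [3]. Given thresholds $\theta_0,\theta_1,\ldots\in[0,1]$, the $(v+1)$-st item of group $k$ has *cost*

$$p_k(v)=\frac{v+\theta_v}{n_k}.$$

We call $x\in\mathcal B$ a *$\theta$-allocation* if

$$p_i(x_i-1)\le p_j(x_j)\quad\text{whenever } i\ne j\text{ and } x-\mathbf e_i+\mathbf e_j\in\mathcal B.\tag{1}$$

A *Webster allocation* is a $\theta$-allocation with all $\theta_v=1/2$. The standard greedy procedure [9] finds a $\theta$-allocation with at most $Km$ feasibility tests.

> **Algorithm 1: Greedy allocation**
>
> **Input:** group sizes, feasible set $\mathcal B$, thresholds $\theta$.
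>
> 1. Set $x\gets0$.
> 2. Repeat $m$ times: among the groups $k$ with $x+\mathbf e_k\le z$ for some $z\in\mathcal B$, choose one that minimizes $p_k(x_k)$, and increase $x_k$ by one.
> 3. Return $x$.

Condition (1) is local and classical. The next lemma draws a global conclusion from it.

**Lemma 2.** Algorithm 1 returns a $\theta$-allocation. Suppose that $\mathcal B$ is polymatroidal, that every feasible allocation gives each group at least $v_0$ items, and that $0<\kappa\le\theta_v\le1-\kappa$ for all $v\ge v_0$. Let $x$ be any $\theta$-allocation and let $z\in\mathcal B$. Then $\kappa x+(1-\kappa)z$ Lorenz dominates $z$. Moreover, every dispersion metric satisfies

$$I(d(x))\le\frac1\kappa\,I(d(z))+\Big(\frac1\kappa-1\Big)I(-d(z)).\tag{2}$$

**Theorem 1 (Halfway Lorenz dominance).** Let $\mathcal B$ be polymatroidal and let $x$ be a Webster allocation. Then $(x+z)/2$ Lorenz dominates $z$ for every $z\in\mathcal B$.

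For every $\kappa\in(1/2,1]$, there is an unconstrained instance with two groups in which no allocation $x$ makes $\kappa x+(1-\kappa)z$ Lorenz dominate $z$ for all $z$.

Thus, whatever alternative $z$ is proposed, a fair coin toss between $z$ and $x$ gives expected shares that are at least as equal as those of $z$ under every Lorenz-consistent metric.

### 3.2 Optimality Gap under Indivisible Items

We next evaluate the allocation $x$ itself.

**Theorem 2 (Tight factor for dispersion metrics).** Let $\rho\ge1$.

1. If $\mathcal B$ is polymatroidal, every Webster allocation is $(2+\rho)$-universal for the dispersion metrics of skew at most $\rho$. In particular, it is $3$-universal for balanced metrics.
2. For every $\varepsilon>0$, there is a polymatroidal instance in which no allocation is $(2+\rho-\varepsilon)$-universal for this class.

The lower bound applies to every rule, whatever its running time. Its instance contains rounding decisions at many separate scales, with fractional parts ranging over $(0,1/2]$. Rounding a small fractional part up makes a few agents too rich. Rounding a large one down creates a surplus that others must absorb. Given any allocation, we construct one metric that adds the losses from two different scales.

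The theorem also shows that some bound on the skew is necessary. No finite factor holds for all dispersion metrics together.

### 3.3 Determination of the Parameters

The bound of Lemma 2 is exact for every choice of thresholds.

**Theorem 3 (Exact factor of a divisor method).** Fix $v_0\in\{0,1\}$ and thresholds $\theta$, and put

$$\kappa=\inf_{v\ge v_0}\min\{\theta_v,1-\theta_v\}.$$

Consider polymatroidal instances that require at least $v_0$ items per group. The least $C$ such that all $\theta$-allocations are $C$-universal for balanced metrics is $2/\kappa-1$, which is infinite if $\kappa=0$. The lower bound holds for the Gini index alone, with no constraint other than $x_k\ge v_0$.

Webster's thresholds are therefore the only ones, for $v\ge v_0$, that attain the factor $3$.

Now consider the Atkinson index over agents,

$$A_\beta(x)=1-\Big(\frac1n\sum_{i=1}^n(1+d_i(x))^{1-\beta}\Big)^{1/(1-\beta)}.$$

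At $\beta=1$ the power mean is the geometric mean, so minimizing $A_1$ maximizes the size-weighted Nash welfare. Minimizing $A_\beta$ is known to be a divisor method [16].

**Corollary 1.** Let $\mathcal B$ be polymatroidal and require at least one item per group, as diversity constraints with $\lambda_1>0$ do. For every $\beta\in(0,1]$, each minimizer of $A_\beta$ is $3.52$-universal for balanced metrics.

The same holds for each maximizer over $\mathcal B$ of the PRA welfare $\sum_k(x_k/m)^{\alpha_k}$ of [15], under two conditions. The parameters are calibrated so that $\alpha_k(n_k/n)^{\alpha_k-1}$ is independent of $k$, and $\max_k\alpha_k$ is sufficiently small for the instance.

**Table 2: Worst-case factors for balanced metrics, with at least one item per group**

| Rule | $v+\theta_v$ | Factor |
|---|---|---|
| Webster | $v+1/2$ | $3$ |
| Weighted Nash welfare | $1/\ln(1+1/v)$ | $\approx3.518$ |
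| Huntington–Hill | $\sqrt{v(v+1)}$ | $1+2\sqrt2$ |
| Dean | $2v(v+1)/(2v+1)$ | $5$ |
| Adams; Jefferson | $v$; $v+1$ | $\infty$ |

## 4 Optimality under Supplementary Constraints

### 4.1 Norm Metrics under Arbitrary Constraints

For norm metrics, a different rule improves on the factor $3$ and extends to all constraints. Given $s$, define the *score*

$$h_k(v)=\begin{cases}|v-q_k|/q_k&\text{if }|v-q_k|>\dfrac{2s}{2s+1},\\[1mm]0&\text{otherwise.}\end{cases}$$

The *profile* of $x$ lists the $K$ scores $h_k(x_k)$ in nonincreasing order. Profiles are compared lexicographically.

> **Algorithm 2: Lexicographic allocation with tolerance**
>
> **Input:** group sizes, an $s$-exchangeable set $\mathcal B$, an allocation $x\in\mathcal B$.
>
> 1. Find an allocation $x'\in\mathcal B$ of smallest profile subject to $\|x'-x\|_1\le2s$.
> 2. If its profile is smaller than that of $x$, set $x\gets x'$ and go to step 1.
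> 3. Return $x$.

**Theorem 4 (Tight factor for norm metrics).** Let $s\ge1$.

1. If $\mathcal B$ is $s$-exchangeable, the output of Algorithm 2 is $2s$-universal for norm metrics.
2. For fixed $s$, given a feasible start and a membership test, the algorithm runs in time polynomial in $K$ and $m$.
3. For every $\varepsilon>0$, there is an $s$-exchangeable instance with no $(2s-\varepsilon)$-universal allocation for norm metrics. For $s=1$, there is such an instance without constraints.

For example, suppose that bounds are imposed on a binary attribute, on ethnicity, and on their combinations. By Lemma 1, one allocation is within a factor $4$ of optimal for all norm metrics, however many ethnic groups there are. Under any $r$ overlapping quota constraints, the factor depends only on $r$.

The same allocation also controls the Gini index and the other dispersion metrics.

**Corollary 2.** If $\mathcal B$ is $s$-exchangeable, the output of Algorithm 2 is $3s(1+\rho)$-universal for the dispersion metrics of skew at most $\rho$.

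### 4.2 Necessity of the Assumptions

Unlike Theorem 4, halfway dominance is tied to polymatroids, even if $1/2$ is replaced by an arbitrarily small fraction. In the next statement, $w$ represents items that the groups already hold.

**Proposition 1.** Let the groups have equal size, and let $\mathcal B$ contain all integer points of its convex hull. Suppose that for every $w\in\mathbb Z_{\ge0}^K$ there are $x\in\mathcal B+w$ and $\kappa\in(0,1]$ such that $\kappa x+(1-\kappa)z$ Lorenz dominates $z$ for all $z\in\mathcal B+w$. Then $\mathcal B$ is polymatroidal.

Our metrics count each agent once, as the Nash welfare in [15] does. The Atkinson index in [15] instead counts each group once. Under that convention, no constant simultaneous guarantee exists.

**Proposition 2.** Suppose that inequality is measured on the $K$-vector $(x_k/n_k)_k$ divided by its unweighted mean. There are unconstrained instances with $K\to\infty$ in which every allocation is a factor $\Omega(\sqrt K)$ from optimal for either the range or the Gini index.

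## 5 Related Work

**Exact simultaneous optimality.** For divisible resources, weighted least majorized solutions go back to Veinott [24] and Fujishige [11]. For integer points and equal weights, see Tamir [23] and Frank and Murota [10]. Babaioff, Ezra and Feige [2] obtain Lorenz dominant allocations truthfully for matroid rank valuations. Suksompong and Teh [22] note that such allocations can fail to exist with weights. Schoot Uiterkamp [21] characterizes base polyhedra by the existence of least majorized elements, and Proposition 1 adapts that idea. Echenique, Mekonnen and Yenmez [7] obtain exact simultaneous optimality for unequal targets by measuring errors in items. Our metrics measure shares per agent, for which exact simultaneous optimality is impossible.

**Optimizing one metric.** Divisor methods and their pairwise optimality conditions are treated by Balinski and Young [3]. Lauwers and Van Puyenbroeck [16] relate them to generalized entropy indices. Pretolani [20] minimizes the Gini index over roundings of the quotas through a quadratic knapsack problem. Biró, Kóczy and Sziklai [5] lexicographically minimize relative deviations, which is the objective of Algorithm 2 with zero tolerance. Viswanathan and Zick [25] give a strategyproof greedy mechanism for many weighted criteria under matroid rank valuations. With gain function $n_k/(x_k+1/2)$ it returns a Webster allocation, so our guarantees apply to it.

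**Approximating many metrics.** Pennisi [19] compares the robustness of apportionment methods across disproportionality indices. Approximate majorization and all-norm approximation were developed for load vectors [1, 12]. For identical jobs on machines of different speeds, no constant simultaneous factor exists, and Gupta, Moondra and Singh [13] study portfolios of solutions instead. Proposition 2 is in the spirit of that lower bound. Our positive results weight groups by size and approximate the deviation from equality, which can be far smaller than the loads.

## 6 An Example

Take the 114 flats of Singapore's North Region reported in [15]. Use group sizes $(740,135,90,34)$, which are proportional to the population shares given there. Table 3 compares the unique Webster allocation $x$ with an alternative $z$.

**Table 3: Relative deviations of the four groups**

| Allocation | Flats | Deviations (%) |
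|---|---|---|
| $x$ | $(85,15,10,4)$ | $(+0.66,\,-2.63,\,-2.63,\,+3.10)$ |
| $z$ | $(84,16,10,4)$ | $(-0.53,\,+3.86,\,-2.63,\,+3.10)$ |
| $(x+z)/2$ | $(84.5,15.5,10,4)$ | $(+0.07,\,+0.61,\,-2.63,\,+3.10)$ |

The 225 worst-off agents share 25 flats under $x$ and about 25.3 under $z$, so $x$ does not Lorenz dominate $z$. A Lorenz dominant allocation would minimize the variance and hence equal $x$, so none exists. The midpoint does dominate $z$: it transfers half a flat from the second group to the first without reversing their order.

## 7 Conclusion

With indivisible items and unequal groups, fairness cannot be exactly independent of the metric, but the loss can be determined. Under polymatroidal constraints, the best simultaneous factor is $3$ for balanced metrics and $2$ for norm metrics. Under $s$-exchangeable constraints, it is $2s$ for norm metrics.

Two constants remain open for balanced metrics. Our results place the best factor between $2$ and $3$ without constraints, and between $2s$ and $6s$ for $s\ge2$.

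## A Appendix: Formal Proofs

### Proof of Lemma 1

**Part 1.** Make $m$ copies of each group index, and consider the sets of copies whose count vector lies in $\mathcal B$. These sets satisfy the base exchange axiom of a matroid. Indeed, let $X,Z$ have count vectors $x,z$, and let $e\in X\setminus Z$ be a copy of $i$. If $x_i\le z_i$, replace $e$ by a copy of $i$ in $Z\setminus X$. Otherwise, replace it by a copy in $Z\setminus X$ of the index $j$ from Definition 3.

Given $x,z\in\mathcal B$, let $X$ and $Z$ consist of the first $x_k$ and the first $z_k$ copies of each $k$. Brualdi's theorem [6] states that for any two bases there is a bijection $\phi:X\setminus Z\to Z\setminus X$ such that every $X-e+\phi(e)$ is a base. These exchanges are the required moves.

**Part 2.** Feasible allocations are the integer flows of value $m$ in a network source → rows → columns → sink with bounds on the arcs. The difference of two such flows is a sum of sign-consistent unit flows along simple cycles. Adding any one of them to the first flow respects all bounds. A simple cycle uses at most two cell arcs at each row and at each column. It therefore uses at most $2\min\{K_1,K_2\}$ cell arcs.

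**Part 3.** Introduce a variable for the total of each of the $r$ unions. The constraints become bounds on variables together with $r+1$ equations with coefficients in $\{0,\pm1\}$.

For an integer matrix with $r'$ rows and entries of absolute value at most $\Delta$, every integer kernel vector is a sign-consistent sum of integer kernel vectors of $\ell_1$-norm at most $(2r'\Delta+1)^{r'}$ [8]. Apply this to the difference of two solutions. Adding one summand to the first solution respects all bounds. Dropping the extra variables gives the moves. Their $\ell_1$-norms are even, because their entries sum to zero. ∎

### Proof of Lemma 2

Algorithm 1 keeps its current vector below some feasible allocation, so its output $x$ is feasible. Suppose that $x-\mathbf e_i+\mathbf e_j\in\mathcal B$ with $i\ne j$. Just before group $i$ received its last item, the current vector $x'$ satisfied $x'\le x-\mathbf e_i$. Group $j$ was therefore eligible. Costs are nondecreasing in $v$, so $p_i(x_i-1)\le p_j(x'_j)\le p_j(x_j)$. This proves (1).

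Now let $x$ be any $\theta$-allocation, and put $y=\kappa x+(1-\kappa)z$. By Lemma 1, $z-x$ is a sum of moves $\mathbf e_j-\mathbf e_i$ that are feasible at $x$ and have $z_i\le x_i-1$ and $z_j\ge x_j+1$. For each such move, $x_i-1\ge v_0$ and $x_j\ge v_0$. Hence (1) gives

$$\frac{y_i}{n_i}\le\frac{x_i-1+\kappa}{n_i}\le p_i(x_i-1)\le p_j(x_j)\le\frac{x_j+1-\kappa}{n_j}\le\frac{y_j}{n_j}.$$

Fix a real $c$, and let $S=\{k:y_k>cq_k\}$. The display shows that no move takes an item from $S$ to its complement. Thus $z(S)\ge x(S)$, and so $z(S)\ge y(S)$. Therefore

$$\sum_k(y_k-cq_k)_+=\sum_{k\in S}(y_k-cq_k)\le\sum_{k\in S}(z_k-cq_k)\le\sum_k(z_k-cq_k)_+ .$$

After multiplication by $n/m$, this is the condition in (F1) at the threshold $c-1$. Hence $d(y)\preceq d(z)$.

Finally, $d(x)=\frac1\kappa d(y)+(\frac1\kappa-1)(-d(z))$. A dispersion metric is subadditive, homogeneous and Lorenz-consistent, so (2) follows. ∎

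### Proof of Theorem 1

The first statement is Lemma 2 with $\kappa=1/2$.

For the second, take $n_1=1$, $n_2=2W+1$ and $m=W+1$. The quotas are $1/2$ and $W+1/2$. Given $x$, let $\eta\in\{\pm1\}$ be the sign of the error of group 1. This error has absolute value at least $1/2$. Let $z$ be the allocation in which group 1 has error $-\eta/2$, and put $y=\kappa x+(1-\kappa)z$.

The largest entry of $\eta\,d(y)$ is at least $2\kappa-1$. The largest entry of $\eta\,d(z)$ is $1/(2W+1)$. For large $W$, this rules out $d(y)\preceq d(z)$. ∎

### Proof of Theorem 2

Part 1 is (2) with $\kappa=1/2$. We prove part 2.

**The instance.** Fix an integer $r\ge2$, and let $R$ be a large integer. Constants in $O(\cdot)$ may depend on $r$ and $\rho$, but not on $R$ or on the allocation. For $i=1,\dots,r$, put

$$f_i=\frac i{2r},\qquad N_i=R^{2i},\qquad P_i=RN_i^2 .$$

Block $i$ has $N_i$ *small* groups of quota $N_i+f_i$ and one *large* group of quota $P_i$. Each small group must receive $N_i$ or $N_i+1$ items. The block as a whole must receive $N_i(N_i+1)+P_i$ items. The error of the large group thus equals the number of small groups in its block that are rounded down.

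One further *bulk* group has quota $R^{4r+2}+\sum_iN_i(1-f_i)$ and receives exactly $R^{4r+2}$ items. The quotas sum to the number of items, and they are realized by the integer sizes $n_k=2rq_k$. The feasible set is a product of sets given by coordinate bounds and a fixed sum, so it is polymatroidal.

Every feasible allocation has the following properties for each $i$.

- **(a)** The absolute errors in the blocks before $i$ sum to $O(N_i/R^2)$.
- **(b)** The deviation of the large group of block $i$ lies in $[0,1/(RN_i)]$.
- **(c)** Deviations in later blocks and in the bulk have absolute value $O(1/(R^2N_i))$.

**The metric.** Fix a feasible $x$. Call block $i$ *high* if $x$ rounds up at least $N_i/R$ of its small groups, and *low* otherwise. Let $z$ round down all small groups of high blocks, and round up all small groups of low blocks. Put $\delta=d(z)\neq0$, and define

$$I(d)=\min\big\{\mu+\rho\nu:\ \mu,\nu\ge0,\ \ T_t(d)\le\mu T_t(\delta)+\nu T_t(-\delta)\ \text{ for all }t\big\}.$$

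This is finite because $T_t(\delta)>0$ for $0<t<n$. It is permutation invariant, homogeneous and subadditive, because each $T_t$ is. If $(\mu,\nu)$ is admissible for $d$, replacing $t$ by $n-t$ gives

$$T_t(-d)\le\nu T_t(\delta)+\mu T_t(-\delta).\tag{3}$$

So $(\nu,\mu)$ is admissible for $-d$. Since $\nu+\rho\mu\le\rho(\mu+\rho\nu)$, the function $I$ is a dispersion metric of skew at most $\rho$. Also $I(\delta)\le1$.

Let $(\mu,\nu)$ attain $I(d(x))$. We may assume $\mu+\rho\nu\le2+\rho$, since otherwise we are done. Write $\widehat T_w=T_{2rw}/(2r)$. In this normalization, selecting all agents of group $k$ uses $q_k$ of the total weight $w$ and contributes the error of the group.

**High blocks.** Let block $i$ be high, and take $w=(N_i/R)(N_i+f_i)$. Selecting $N_i/R$ rounded-up small groups gives

$$\widehat T_w(d(x))\ge(1-f_i)N_i/R.$$

Under $z$, the small groups of block $i$ have deviation $-f_i/(N_i+f_i)$. By (a)–(c),

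$$\widehat T_w(\delta)=O(N_i/R^2),\qquad \widehat T_w(-\delta)\le f_iN_i/R+O(N_i/R^2).$$

Hence

$$\nu\ge\frac{1-f_i}{f_i}-O(1/R).\tag{4}$$

**Low blocks.** Let block $i$ be low, and take $w=P_i$. Selecting the large group gives

$$\widehat T_w(d(x))\ge N_i(1-1/R).$$

Alternatively, select the rounded-down small groups, whose total quota is at most $P_i$. Fill the remaining weight with bulk agents, whose deviations are negative. This gives

$$\widehat T_w(-d(x))\ge f_iN_i(1-1/R).$$

Under $z$, the small groups of block $i$ have error $1-f_i$ and its large group has error $0$. By (a) and (c),

$$\widehat T_w(\delta)\le(1-f_i)N_i+O(N_i/R),\qquad\widehat T_w(-\delta)=O(N_i/R).$$

Admissibility and (3) now yield

$$\mu\ge\frac1{1-f_i}-O(1/R),\qquad\nu\ge\frac{f_i}{1-f_i}-O(1/R).\tag{5}$$

**Combining the scales.** The following bounds hold up to $O(1/R)$.

If block $r$ is low, then (5) gives $\mu\ge2$ and $\nu\ge1$. If block 1 is high, then (4) gives $\rho\nu\ge3\rho\ge2+\rho$.

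Otherwise, some block $i$ is low while block $i+1$ is high. Then $\mu\ge1/(1-f_i)$ and $\nu\ge1/f_{i+1}-1\ge1$. Using $1/a+1/b\ge4/(a+b)$, we obtain

$$\mu+\rho\nu\ \ge\ \frac1{1-f_i}+\frac1{f_{i+1}}-1+(\rho-1)\ \ge\ \frac4{1+1/(2r)}+\rho-2\ \ge\ 2+\rho-\frac2r .$$

In all cases $I(d(x))\ge2+\rho-2/r-O(1/R)$, while $I(d(z))\le1$. Choose $r$ and then $R$ sufficiently large. ∎

### Proof of Theorem 3

The upper bound is (2).

For the lower bound, fix $v\ge v_0$ and a rational $f\in(0,1)$ with $f\ne\theta_v$. Put $c=v+f$. Choose an integer $W$ such that $u=cW$ is an integer, $u\ge2$, and $1/W<|f-\theta_v|$. Take one group of size $1$ and $N$ groups of size $W$.

**Case $f<\theta_v$.** Let
$$x=(v,u+1,u,\dots,u),\qquad z=(v+1,u,\dots,u).$$
Put $p=(u+\theta_u)/W\in[c,c+1/W]$. Under $x$, every assigned item has cost at most $p$, and the next item of every group has cost at least $p$. So $x$ is a $\theta$-allocation. The sum $\sum_k|x_k-cn_k|$ equals $1+f$, and the corresponding sum for $z$ equals $1-f$.

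**Case $f>\theta_v$.** Let
$$x=(v+1,u-1,u,\dots,u),\qquad z=(v,u,\dots,u).$$
The same argument with $p=(u-1+\theta_{u-1})/W\in[c-1/W,c]$ shows that $x$ is a $\theta$-allocation. The two sums are now $2-f$ and $f$.

Within one instance, the Gini index of an allocation $y$ is proportional to $\sum_{k<l}n_kn_l\,|y_k/n_k-y_l/n_l|$. For $y\in\{x,z\}$, all but at most two groups have share exactly $c$. As $N\to\infty$, this expression is therefore

$$NW\sum_k|y_k-cn_k|+O(1).$$

The ratio of the two Gini indices tends to $2/(1-f)-1$ in the first case and to $2/f-1$ in the second. Let $f$ tend to $\theta_v$ from each available side, and take the supremum over $v\ge v_0$. This gives $2/\kappa-1$. ∎

### Proof of Corollary 1

Minimizing $A_\beta$ is equivalent to maximizing $\sum_kn_k^\beta\int_1^{x_k}t^{-\beta}\,dt$. For $v\ge1$, define $\theta_v$ by

$$v+\theta_v=\Big(\int_v^{v+1}t^{-\beta}\,dt\Big)^{-1/\beta}.$$

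The gain from the $(v+1)$-st item of group $k$ is then $p_k(v)^{-\beta}$. Hence every minimizer of $A_\beta$ satisfies (1).

Let $U$ be uniform on $[0,1]$, and let $M_a$ denote the power mean of order $a$. Then $v+\theta_v=M_{-\beta}(v+U)$. Power means increase with their order, and the harmonic mean is superadditive. Thus

$$v+\tfrac12\ \ge\ M_{-\beta}(v+U)\ \ge\ M_{-1}(v+U)\ \ge\ v-1+M_{-1}(1+U)=v-1+\frac1{\ln2}.$$

Lemma 2 applies with $\kappa=1/\ln2-1$, and $2/\kappa-1<3.52$.

For the second statement, let $\lambda$ be the common value of $\alpha_k(n_k/n)^{\alpha_k-1}$. As $\max_k\alpha_k\to0$, we have $\alpha_k/\lambda\to n_k/n$. So, for each $x\in\mathcal B$,

$$\frac1\lambda\Big(\sum_k(x_k/m)^{\alpha_k}-K\Big)\longrightarrow\sum_k\frac{n_k}n\ln\frac{x_k}m .$$

Since $\mathcal B$ is finite, every maximizer of the PRA welfare eventually maximizes the limit. It then minimizes $A_1$. ∎

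### Proof of Theorem 4

Write $g=2s\ge2$ and $\gamma=g/(g+1)$.

**Part 1.** Let $x$ be the output, and fix $z\in\mathcal B$ and $\tau\ge0$. Put

$$X_k=x_k-q_k,\qquad Z_k=z_k-q_k,\qquad\sigma_k=\tau q_k,$$
$$\Delta_k=\big(|X_k|/g-\sigma_k\big)_+-\big(|Z_k|-\sigma_k\big)_+ .$$

By (F2), applied to $d(x)/g$ and $d(z)$, it suffices to prove $\sum_k\Delta_k\le0$.

Decompose $z-x$ into moves as in Definition 4. Define the nondecreasing function

$$\pi(h)=\tfrac1g(1-\tau/h)_+\qquad(h>0).$$

Call group $i$ a *debtor* if $\Delta_i>0$. We charge the debtors' terms to the moves, and then charge each move to a group that is not a debtor.

*Step 1: charging the moves.* A debtor $i$ satisfies

$$\Delta_i=|X_i|/g-\max\{\sigma_i,|Z_i|\}>0.$$

In particular $x_i\ne z_i$, so $1\le|X_i|+|Z_i|<(1+1/g)|X_i|$. Thus $|X_i|>\gamma$, and its score is $h_i:=h_i(x_i)=|X_i|/q_i$. Moreover,

$$g\,|z_i-x_i|\,\pi(h_i)\ \ge\ (|X_i|-|Z_i|)\Big(1-\frac{\sigma_i}{|X_i|}\Big)\ \ge\ |X_i|-|Z_i|-\sigma_i\ \ge\ g\Delta_i .$$

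The last inequality uses $g\ge2$. Define the *charge* of a move $u$ as $\sum_{i\text{ debtor}}|u_i|\,\pi(h_i)$. The charges of all moves then sum to at least $\sum_{i\text{ debtor}}\Delta_i$.

*Step 2: choosing a payer.* Let $u$ be a move that changes some debtor. For each debtor $i$ that it changes, $X_i+u_i$ lies between $X_i$ and $Z_i$ and differs from $X_i$. Since $|Z_i|<|X_i|$, the score of $i$ strictly decreases.

Consider the groups whose scores differ between $x$ and $x+u$. Their largest new score is at least their largest old score, since otherwise $x+u$ would have a smaller profile than $x$. Let $j$ attain this largest new score, and call $j$ the *payer* of $u$. Its score strictly increases. Hence $j$ is not a debtor, and

$$|X_j+u_j|>\max\{\gamma,|X_j|\}.\tag{6}$$

The new score of $j$ is at least $h_i$ for every debtor $i$ changed by $u$. Since $|u_j|\ge1$ and $\|u\|_1\le g$, the charge of $u$ is at most $(g-1)\,\pi(|X_j+u_j|/q_j)$.

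*Step 3: each payer covers its charges.* Suppose that $j$ pays for $p\ge1$ moves. Let $a$ be the largest value of $|X_j+u_j|$ among them, attained by $u$. By symmetry, assume $z_j>x_j$. Then $u_j\ge1$, and (6) gives $X_j+u_j=a$. All moves have the same sign in coordinate $j$, so $Z_j\ge a+p-1$. It remains to prove

$$-\Delta_j\ \ge\ p\,\frac{g-1}g\Big(1-\frac{\sigma_j}a\Big)_+ .\tag{7}$$

If $\sigma_j\ge a$, this holds because $j$ is not a debtor. Otherwise,

$$-\Delta_j\ \ge\ (p-1)+\min\{a-\sigma_j,\ a-|X_j|/g\}.$$

We show that both terms in the minimum are at least $\frac{g-1}g(1-\sigma_j/a)$.

- The first term equals $a(1-\sigma_j/a)$, and $a>\gamma>(g-1)/g$.
- If $a\ge1$, then (6) gives $a-|X_j|/g\ge a(1-1/g)\ge(g-1)/g$.
- If $a<1$, then $|a-u_j|=|X_j|<1$ forces $u_j=1$ and $|X_j|=1-a$. Hence $a-|X_j|/g=a/\gamma-1/g>(g-1)/g$.

This proves (7). The payers cover all charges, and every other non-debtor has $\Delta_k\le0$. Thus $\sum_k\Delta_k\le0$.

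**Part 2.** We use the standard augmentation argument [14]. Rank the distinct values among the scores $h_k(v)$, $0\le v\le m$, in increasing order starting from $0$. Let $r_k(v)$ be the rank of $h_k(v)$, and put

$$\Psi(x)=\sum_k(K+1)^{r_k(x_k)}.$$

The function $\Psi$ orders allocations exactly as their profiles do. Each summand is minimal at one or two consecutive integers, and at least doubles with every step away from them. It is therefore convex on $\{0,\dots,m\}$.

Let $z$ minimize $\Psi$ over $\mathcal B$, and decompose $z-x$ into at most $m$ nonzero moves. Convexity and sign consistency give

$$\Psi(z)-\Psi(x)\ge\sum_\ell\big(\Psi(x+u^\ell)-\Psi(x)\big).$$

Each iteration thus multiplies the integer gap $\Psi(x)-\Psi(z)$ by at most $1-1/m$. There are $O(Km^2\log(K+1))$ iterations, and each examines at most $K^{2s}$ candidates.

**Part 3.** Put $f=1/(g+1)$. Take one group of quota $1+f$, then $g-1$ groups of integer quota $W$, and a bulk group of quota $W^2+1-f$. The sizes are $n_k=(g+1)q_k$. There are two feasible allocations, and both give $W^2$ items to the bulk.

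- Allocation $x$ gives $2$ items to the first group and $W$ to each middle group.
- Allocation $z$ gives $1$ item to the first group, $W+1$ to $s$ middle groups, and $W-1$ to the other $s-1$.

This set is $s$-exchangeable. For large $W$,

$$\frac{\|d(x)\|_\infty}{\|d(z)\|_\infty}=\frac{1-f}f=g.$$

Let $t$ be the number of agents outside the bulk. Then, as $W\to\infty$,

$$\frac{\|d(z)\|_{(t)}}{\|d(x)\|_{(t)}}\ge\frac{f+g-1}{1-f+O(1/W)}\longrightarrow g .$$

So neither allocation is $(g-\varepsilon)$-universal for large $W$.

For the unconstrained statement, take one group of size $4N$, then $N$ groups of size $12N+2$, and $m=4N+2$ items. The quotas are $4/3$ and $4+2/(3N)$.

The allocation $(1,5,4,\dots,4)$ has maximum absolute deviation $1/4$. Any allocation with $x_1\ne1$ has maximum absolute deviation at least $1/2$.

If $x_1=1$, some other group receives at least $5$ items. With $t=n_1+n_2$, this gives

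$$\tfrac mn\|d(x)\|_{(t)}\ge\tfrac43-\tfrac2{3N}.$$

For the allocation $(2,4,\dots,4)$, the same quantity equals $\frac23+\frac2{3N}$. The ratio tends to $2$ as $N\to\infty$. ∎

### Proof of Corollary 2

Fix $z\in\mathcal B$. Put $\delta=d(z)$ and $S_t=T_t(\delta)+T_t(-\delta)$, so that $S_t=S_{n-t}$. Let $c$ be a median of $\delta$, and let $1\le t\le n/2$.

The $t$ largest absolute values of $\delta-c\mathbf 1$ can be chosen among its $t$ largest and $t$ smallest entries. Hence $\|\delta-c\mathbf 1\|_{(t)}\le S_t$. Since $\delta$ has sum zero and $S_t/t$ is nonincreasing,

$$n|c|\le\|\delta-c\mathbf 1\|_1=S_{\lfloor n/2\rfloor}\le\frac n{2t}S_t .$$

It follows that $\|\delta\|_{(t)}\le S_t+t|c|\le\frac32S_t$. Theorem 4 now gives

$$T_t(\pm d(x))\le\|d(x)\|_{(t)}\le3s\,S_t.$$

Using $T_{n-t}(d)=T_t(-d)$, we obtain $T_t(d(x))\le3s\,S_t$ for all $t$. That is,

$$d(x)\preceq3s\big(\delta^\downarrow+(-\delta)^\downarrow\big),$$

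where the arrow denotes nonincreasing rearrangement. Therefore $I(d(x))\le3s\,(I(\delta)+I(-\delta))\le3s(1+\rho)I(\delta)$. ∎

### Proof of Proposition 1

Let $\varphi(S)=\min_{z\in\mathcal B}z(S)$. Fix any order of the groups, and choose $w$ to decrease along this order in steps larger than $m$. All points in the convex hull of $\mathcal B+w$ then have their coordinates in this order.

The assumed dominance gives $x(S)\le z(S)$ for every initial segment $S$ and all $z\in\mathcal B+w$. Hence, for every chain of sets, one point of $\mathcal B$ attains $\varphi$ on the whole chain.

Let $y$ be such a point for the chain $S\cap S'\subseteq S\cup S'$. Then

$$\varphi(S\cap S')+\varphi(S\cup S')=y(S)+y(S')\ge\varphi(S)+\varphi(S').$$

So $\varphi$ is supermodular. Its base polytope $\{y:\sum_ky_k=m,\ y(S)\ge\varphi(S)\text{ for all }S\}$ contains $\mathcal B$. The vertices of this polytope are the points that attain $\varphi$ on a maximal chain [18], and these lie in $\mathcal B$. The polytope is therefore the convex hull of $\mathcal B$. By assumption, $\mathcal B$ is its set of integer points, so $\mathcal B$ is polymatroidal. ∎

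### Proof of Proposition 2

For an integer $Q\ge2$, take $Q^2$ groups of size $Q$, $Q^2$ groups of size $Q+1$, and one group of size $Q^3$. Let $m=n+3Q^2$. Then $K=2Q^2+1$, and the average share over agents is $c=1+1/(Q+1/3)$. Multiplying all group sizes by a common integer changes neither metric, so items can also be made scarce.

Both of the following allocations start with one item per agent.

- Allocation $z$ gives all $3Q^2$ remaining items to the largest group. Its Gini index is $O(Q^{-3})$.
- Allocation $z'$ gives one extra item to each small group and $Q^2$ to the largest group. Its range is $O(Q^{-2})$, and its Gini index is $\Omega(Q^{-2})$.

Let $x$ be any allocation. If its normalized range exceeds $1/(10Q)$, it loses a factor $\Omega(Q)$ against $z'$.

Otherwise, since $c$ lies between the smallest and largest shares, the unweighted mean share is below $2$. Every share is then within $1/(5Q)$ of $c$. This forces exactly one extra item for each small group, so $x=z'$. Thus $x$ loses a factor $\Omega(Q)$ against $z$ in the Gini index. In both cases the loss is $\Omega(\sqrt K)$. ∎
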